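\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{asmA}{Assumption 1-A}
\newtheorem*{asmB}{Assumption 1-B}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbf E}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-optimal graduated descent on transformed objectives\\ without the centering property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graduated descent gives a way to analyze non-convex clustering losses that contain transformed data. Kumar et al.\ showed that it reaches the global optimum with $O(Q\log(1/\eps))$ smoothed gradients, where $Q$ is a local condition number that the transform improves. Their theorem assumes a centering property, which forbids the smoothed optimum from moving far when the smoothing radius is halved. This property can fail even for strongly convex losses. We remove it and put no assumption in its place. A deterministic algorithm reaches the global optimum with $O(Q\log^{3/2}Q\cdot\log(Q/\eps))$ smoothed gradients in every dimension. We also show that, in high dimension, every deterministic algorithm needs $\Omega(Q\log(1/\eps))$ of them. With centering, $O(\sqrt Q\log(1/\eps))$ suffice. The optimal exponent of the condition number is therefore $1$ without centering and $1/2$ with it.
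\end{abstract}

\section{Introduction}
When annotation is expensive, representations are often learnt by clustering unlabeled examples together with transformed copies of them \citep{caron,ji}. The resulting loss is usually non-convex. \citet{kumar} studied it through graduated descent, which minimizes local averages of the loss over smaller and smaller balls. In their setting the loss has an $L$-Lipschitz gradient, and near its minimizer each averaged loss has curvature $\sigma=\mu+\kappa$. Here $\mu$ comes from the original data and $\kappa$ from the transformed data. Put $Q=L/\sigma$. Their main result, Theorem 4.3, is that $O(Q\log(D/\eps))$ smoothed gradients locate the global optimum to distance $\eps$ in a domain of diameter $D$.

That theorem also assumes the \emph{centering property} of \citet{hazan}: halving the radius $\delta$ moves the minimizer by at most $\delta/2$. Centering is what lets each stage start inside the convex region of its objective. It does not follow from curvature, and we give a strongly convex loss in two variables that violates it. Hazan et al.\ asked whether graduated optimization works under a more lenient property than theirs. For smooth losses and the oracle of Kumar et al., we show that centering can be deleted, and we determine the cost of deleting it. Our contributions are:
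\begin{itemize}
\item Prove linear convergence to the global optimum without centering, at the rate of Kumar et al.\ up to logarithms of $Q$ (Theorem~\ref{thm:upper}).
\item Prove that no deterministic algorithm improves this rate by more than a factor of order $\log^{3/2}Q$ in high dimension (Theorem~\ref{thm:lower}).
\item Allow any radius $r\delta$ for the convex region in place of $3\delta$. For small $\eps$, the cost per halving of the error is $\tilde O(\sqrt Q+Q/r)$, and the lower bound has the same dependence on $r$.
\end{itemize}
Table~\ref{tab} compares the rates. All our results are analytical, and the proofs are in the appendix.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Earlier upper bound & This paper & Lower bound\\
\midrule
With centering & $Q$ \citep{kumar} & $\sqrt Q$ (routine) & $\sqrt Q$ (classical)\\
Without centering & $Q^{3/2}$ (implicit, Section~\ref{sec:related}) & $Q\log^{3/2}Q$ & $Q$ (this paper)\\
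\bottomrule
\end{tabular}
\caption{Order of the number of smoothed gradients, divided by $\log(D/\eps)$, for $r=3$ and small $\eps$.}
\label{tab}
\end{table}

\section{Related Work}\label{sec:related}
\citet{hazan} define $\sigma$-nice functions by centering and local strong convexity. They minimize Lipschitz functions of this class with $\tilde O(1/(\sigma\eps)^2)$ noisy gradients. \citet{sato} weaken local strong convexity to Polyak--\L{}ojasiewicz and growth conditions, and keep a centering condition. \citet{iwakiri} update the radius and the iterate in a single loop, with guarantees for stationary points. \citet{yi} smooth the Gibbs density instead of the loss. From tail assumptions they derive a convex region and a bound on the displacement of the minimizer.

\citet{gargiani} follow a general homotopy using increments fixed by worst-case regularity constants. \citet{chen} let the radius shrink by a factor $c$ close to one, provided that the minimizer moves by at most $c\delta$. Such small increments give a baseline for our setting. The minimizer moves with speed at most $Q$, so $O(Q)$ stages per halving of the radius are safe. Each halving then costs $O(Q^2)$ smoothed gradients with gradient descent, or $O(Q^{3/2})$ with acceleration. We know of no better bound without centering.

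We borrow several tools. \citet{giesen} use concavity in a parameter to bound the number of pieces of an approximate solution path, and our Lemma~\ref{lem:path} rests on a similar idea. Lemma~\ref{lem:energy} is an instance of the monotonicity of saddle operators \citep{rockafellar}. Our inner solver is the recursive regularization of \citet{allenzhu} and \citet{loz}, and we use it for proximal steps with relative error, as in \citet{solodov}. \citet{guilty} run a convex method without knowing that the function is convex and test the outcome, as we do. The lower bound uses a resisting oracle \citep{ny} and a chain of gated coordinates \citep{carmon}. The new ingredients are a certification of a whole interval of radii at polylogarithmic amortized cost per grid point (Lemma~\ref{lem:fill}), and a hard instance in which the smoothing radius releases quadratic problems one after another.

\section{Background and Definitions}
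\subsection{Problem Setting}
The objective is $f=F+F_g:\R^d\to\R$, where $F$ is the loss of the original data and $F_g$ is the loss of the transformed data. Kumar et al.\ denote this sum by $F^+$. It is minimized over a compact convex set $\K$ of diameter $D>0$. The parameters $L,\sigma,r$ of Section~\ref{sec:main} are known to the algorithm. Cost is the number of queries to the operator GradOp below. Our algorithms also make $O(1)$ projections per query, each onto the intersection of $\K$ with a ball.

\subsection{Definitions and Notations}
\paragraph{Notation:} $\B_\rho(x)$ is the closed Euclidean ball of radius $\rho$ about $x$, and $u$ is uniform on $\B_1(0)$. For a closed convex set $\C$, the projection is $\Pi_\C$ and the normal cone at $x\in\C$ is $N_\C(x)=\{v:\ip{v}{y-x}\le0\ \ \forall y\in\C\}$. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ hides logarithms.

\begin{definition}[Smoothed Loss and GradOp]
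For $t\ge0$ let $f_t(x)=\E f(x+tu)$. A query $(x,t)$ to GradOp returns $\nabla f_t(x)=\E\nabla f(x+tu)$.
\end{definition}
This is the exact oracle used by \citet{kumar}.

\begin{definition}[Residual and Node]
A residual of $h$ at $x\in\C$ is a vector in $\nabla h(x)+N_\C(x)$. A node at radius $t$ is a pair $(x_t,g_t)$, where $x_t\in\C$ and $g_t$ is a residual of $f_t$ at $x_t$.
\end{definition}
Let $h$ be $\lambda$-strongly convex on $\C$ with minimizer $z$ there. Then $0$ is a residual at $z$, and every residual $v$ at a point $x$ satisfies the standard inequalities
\begin{equation}\label{eq:res}
h(y)\ge h(x)+\ip{v}{y-x}+\tfrac\lambda2\|y-x\|^2\quad(y\in\C),
\qquad \|x-z\|\le\|v\|/\lambda .
\end{equation}

\section{Removing Centering -- Analytical Insights}\label{sec:main}
The analysis has three parts: the movement of the smoothed optima, an algorithm that follows them, and a lower bound. All three use the same two assumptions. Fix $r>0$, and put $\delta_1=3D/r$ and $Q=L/\sigma\ge1$.

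\begin{asmA}
\textbf{Lipschitz Gradient:} $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\R^d$.
\end{asmA}
\begin{asmB}
\textbf{Local Strong Convexity:} For each $t\in(0,\delta_1]$, the function $f_t$ has a unique minimizer $w^*_t$ on $\K$ and is $\sigma$-strongly convex on $\K\cap\B_{rt}(w^*_t)$.
\end{asmB}

Assumption 1-A is Assumption 3-A of Kumar et al. For $r=3$ and $\sigma=\mu+\kappa$, Assumption 1-B is contained in their Lemma 4.4, which is how their hypotheses on the transform enter their proof. They assume in addition the centering property
\begin{equation}\label{eq:center}
\|w^*_\delta-w^*_{\delta/2}\|\le\delta/2\qquad\text{for all }\delta .
\end{equation}
Uniqueness of $w^*_t$ is not an added requirement. It is implicit in their notation, and it also follows from centering and a unique global optimum. Indeed, every minimizer of $f_t$ is then within $t$ of that optimum. Two minimizers are thus within $2t$ of each other and coincide by local strong convexity.

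\subsection{Movement of the Smoothed Optima}
Let $p(x,t)=\partial_tf_t(x)$. For nodes at radii $a<b$ over the same set $\C$, define the \emph{energy}
\begin{equation}\label{eq:energy}
\En(a,b)=\ip{g_b-g_a}{x_b-x_a}+(b-a)\big(p(x_a,a)-p(x_b,b)\big)+L(b-a)^2 .
\end{equation}
The algorithms never compute $p$ or $\En$.

\begin{lemma}\label{lem:energy}
Given Assumption 1-A, if $f_a$ and $f_b$ are $\sigma$-strongly convex on $\C$, then $\En(a,b)\ge\sigma\|x_b-x_a\|^2$.
\end{lemma}

\begin{lemma}\label{lem:path}
Given Assumptions 1-A and 1-B, the function $P(t)=Lt-p(w^*_t,t)$ is nondecreasing and $0\le P(t)\le2Lt$. For $0<s<t\le\delta_1$,
\begin{equation}\label{eq:path}
\|w^*_t-w^*_s\|\le Q(t-s),\qquad
\sigma\|w^*_t-w^*_s\|^2\le(t-s)\big(P(t)-P(s)\big).
\end{equation}
The limit $w^*=\lim_{t\to0}w^*_t$ exists, minimizes $f$ on $\K$, and satisfies $\|w^*_t-w^*\|\le\sqrt{2Q}\,t$.
\end{lemma}
Informally, the optimum has speed at most $Q$, but its average speed over $[0,t]$ is only $O(\sqrt Q)$. Fast movement uses up the bounded potential $P$.

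\subsection{Strongly-convex Example without Centering}
For $k\ge9$ consider the function on $\R^2$ given by
\[
f(a,b)=\tfrac12(a^2+b^2)+\tfrac12(kb-a)_+^2+\tfrac12(-kb-a)_+^2 ,
\]
and let $\K$ contain a neighborhood of its minimizer $0$. Both assumptions hold with $\sigma=1$ and $L=2k^2+3$. By symmetry and homogeneity, $w^*_t=t(a_1,0)$ for small $t$. With $X=ku_2-u_1$, stationarity gives $a_1=2\E(X-a_1)_+\ge\E|X|-2a_1$. Since $\E|X|\ge4k/(3\pi)$, we have $a_1\ge k/8>1$. So \eqref{eq:center} fails at every small radius, and the order $\sqrt Q\,t$ in Lemma~\ref{lem:path} is attained.

\subsection{Non-Convex Loss Settings}
Lemma~\ref{lem:path} suggests lowering the radius in steps of relative size $1/\sqrt Q$. The difficulty is to know when such a step has lost the optimum. Convexity is promised only near $w^*_t$, so a small residual at the new radius may belong to a spurious local minimum. We rule this out by exhibiting small residuals on a grid of relative spacing about $1/Q$. Solving afresh at every grid point would cost $Q^{3/2}$ per halving. We instead solve at the two ends of a step and fill in the grid by bisection, using the following solver.

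\begin{lemma}\label{lem:solve}
Let $h$ have a $2L$-Lipschitz gradient, let $\C$ be compact and convex, and let $y_0\in\C$, $0<\lambda\le L$ and $0<\theta\le1/4$. There is a routine $\mathrm{Solve}(h,\C,y_0,\lambda,\theta)$ that uses $O(\sqrt{L/\lambda}\,\log(1/\theta))$ gradients and always returns a point $x\in\C$ and a residual $v$ of $h$ at $x$. If $h$ is $\lambda$-strongly convex on $\C$ with minimizer $z$, then
\[
\|v\|\le\theta\lambda\|y_0-z\|,\qquad\|x-z\|\le\theta\|y_0-z\|.
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Fill}\label{alg:fill}
\begin{algorithmic}
\STATE \textbf{Input:} set $\C$, two nodes, depth $J$, tolerance $\eta$
\FOR{$j=0,\dots,J-1$, and each of the $2^j$ pairs of adjacent radii $s<s'$ present before level $j$}
\STATE $t\gets(s+s')/2$,\quad $\bar x\gets(x_s+x_{s'})/2$,\quad $\bar g\gets(g_s+g_{s'})/2$
\FOR{$k=1,2,4,\dots$}
\STATE $\lambda\gets L/k^2$,\quad $h(\cdot)\gets f_t(\cdot)-\ip{\bar g}{\cdot}+\frac\lambda2\|\cdot-\bar x\|^2$
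\STATE $(x,v)\gets\mathrm{Solve}(h,\C,\bar x,\lambda,1/4)$,\quad $g\gets\bar g+v-\lambda(x-\bar x)$
\STATE If $\|g-\bar g\|\le\eta$, insert $(x_t,g_t)=(x,g)$ and leave the loop over $k$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every pair inserted by Algorithm~\ref{alg:fill} is a node, whether or not $f_t$ is convex. Each level raises the largest residual norm by at most $\eta$.

\begin{lemma}\label{lem:fill}
Given Assumption 1-A, suppose that $f_t$ is $\sigma$-strongly convex on $\C$ for all $t\in[a,b]$. Started from nodes at $a$ and $b$, Algorithm~\ref{alg:fill} ends after
\[
O\Big(2^J+\sqrt{JL\,\En(a,b)}\,/\eta\Big)
\]
queries.
\end{lemma}
Lemma~\ref{lem:fill} is the central step. The algorithm aims at the average $\bar g$ of the neighboring residuals, not at zero. With this target no insertion creates energy, and an insertion that needs $k>1$ removes energy at least proportional to $k^2$. The energy of the two end nodes therefore pays for the whole grid.

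\begin{algorithm}[ht]
\caption{Cross}\label{alg:cross}
\begin{algorithmic}
\STATE \textbf{Input:} interval $[a,b]$, point $w\in\K$, radius $\rho$
\STATE $\C\gets\K\cap\B_\rho(w)$,\quad $J\gets\lceil\log_2(4\sqrt Q)\rceil$,\quad $\theta\gets1/(32\sqrt Q)$,\quad $\eta\gets\sigma\rho/(32J)$
\STATE Run the next two lines, and \textbf{reject} if they ask for more than $c_0\sqrt Q\,J^{3/2}$ queries:
\STATE \quad $(x_t,g_t)\gets\mathrm{Solve}(f_t,\C,w,\sigma,\theta)$ for $t=a$ and $t=b$
\STATE \quad Apply Fill to these two nodes with $\C,J,\eta$
\STATE If all nodes have $\|g_t\|\le\sigma\rho/16$ and $\|x_t-w\|\le\rho/2$, \textbf{accept} and return $x_a$; otherwise \textbf{reject}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cross}
For a sufficiently large universal constant $c_0$, the following holds under Assumptions 1-A and 1-B. Let $\delta\le\delta_1$, $\rho=r\delta/4$, $[a,b]\subset[\delta/2,\delta]$, $b-a\le\rho/\sqrt Q$ and $\|w-w^*_b\|\le\rho/8$.
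\begin{enumerate}
\item If Algorithm~\ref{alg:cross} accepts, then $\|x_a-w^*_a\|\le\rho/16$.
\item If $(b-a)\big(P(b)-P(a)\big)\le\sigma\rho^2/16$, then Algorithm~\ref{alg:cross} accepts.
\end{enumerate}
\end{lemma}
Thus an accepted step is always correct, and a rejected step can be charged to $P$. Algorithm~\ref{alg:main} retries a rejected step in two halves.

\begin{algorithm}[ht]
\caption{GradOptCertified}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} any $y_0\in\K$, number of phases $M$
\STATE $w\gets$ the point returned by $\mathrm{Solve}(f_{\delta_1},\K,y_0,\sigma,1/16)$
\FOR{$m=1$ to $M$}
\STATE Split $[\delta_m/2,\delta_m]$ into a list of $\lceil2\sqrt Q/r\rceil$ equal intervals
\WHILE{the list is not empty}
\STATE Remove its rightmost interval $[a,b]$ and run $\mathrm{Cross}([a,b],w,r\delta_m/4)$
\STATE If it accepts, set $w\gets x_a$; otherwise add both halves of $[a,b]$ to the list
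\ENDWHILE
\STATE $\delta_{m+1}\gets\delta_m/2$
\ENDFOR
\STATE \textbf{Return:} $w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence without Centering]\label{thm:upper}
Let Assumptions 1-A and 1-B hold, let $0<\eps\le D$, and put $\Lambda=1+\sqrt Q/r$. With $M=\lceil\log_2(5\Lambda D/\eps)\rceil$, Algorithm~\ref{alg:main} returns a point within distance $\eps$ of the global optimum $w^*$ after
\[
O\Big(\big(\sqrt Q+Q/r\big)\,\log^{3/2}(2Q)\,\log(2\Lambda D/\eps)\Big)
\]
queries to GradOp. For $r=3$ this is $O\big(Q\log^{3/2}(2Q)\log(2QD/\eps)\big)$.
\end{theorem}
The bound does not depend on $d$. Its proof uses only $\E u=0$ and $\E\|u\|^2\le1$, so it also holds for Gaussian smoothing with covariance $I/d$.

\subsection{Limits on the Rate}
\begin{theorem}[Lower Bound]\label{thm:lower}
There are universal constants $c,c'>0$ with the following property. Let $Q\ge c'\max\{1,r\}^2$ and $0<\eps\le Dr/(400\sqrt Q)$. Let $d$ be sufficiently large and $\K=\B_{D/2}(0)$. Consider any deterministic algorithm that makes at most
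\[
c\,\frac Qr\,\ln\frac D\eps
\]
queries, each returning $f_t(x)$ and $\nabla f_t(x)$ for a chosen $x\in\R^d$ and $t\ge0$. There is an $f$ that satisfies Assumptions 1-A and 1-B and has a unique global optimum, on which the output is farther than $\eps$ from that optimum.
\end{theorem}
In this range $\Lambda\le D/\eps$, so the two theorems differ by a factor $O(\log^{3/2}Q)$. Informally, each halving of the radius releases about $\sqrt Q/r$ quadratic problems. Each needs about $\sqrt Q$ queries, and each stays invisible until the algorithm has worked through its predecessor.

\subsection{Data Transform Effect on the Rate}
For comparison we record what happens when centering does hold. This is a routine use of acceleration inside the scheme of \citet{hazan}.

\begin{corollary}\label{cor}
If Assumptions 1-A and 1-B hold with $r=3$, and \eqref{eq:center} holds, then $O(\sqrt Q\log(2D/\eps))$ queries locate $w^*$ to distance $\eps\le D$.
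\end{corollary}
Strongly convex quadratics satisfy \eqref{eq:center}, and on them GradOp is the ordinary gradient. The classical $\Omega(\sqrt Q\log(D/\eps))$ bound for large $Q$ and $d$ \citep{ny} therefore matches the corollary.

Now keep $L$ fixed, and let a transform raise the curvature from $\mu$ to $\mu+\kappa$. In the ranges where the bounds match, the optimal worst-case cost falls by a factor of order $\sqrt{1+\kappa/\mu}$ with centering. Without centering it falls by $1+\kappa/\mu$, up to logarithms. The lower bound applies even when the transform preserves every smoothed optimum, because the hard function can be split as $F=(\mu/\sigma)f$ and $F_g=(\kappa/\sigma)f$.

\section{Conclusion}
Smoothness and local strong convexity around unique smoothed optima are enough for linear convergence to the global optimum. Centering only changes the optimal exponent of the condition number from $1$ to $1/2$. Three questions remain. We do not know whether the factor $\log^{3/2}Q$ is needed. Our lower bound does not cover randomized algorithms or small dimensions. Finally, like Kumar et al.\ we count exact smoothed gradients, and we have not determined the optimal cost when they must be estimated by sampling.

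\appendix
\section{Theoretical Analysis}
\subsection{Preliminaries}
Differentiating under the expectation gives $p(x,t)=\E\ip{\nabla f(x+tu)}{u}$. Since $\E u=0$, we have $p(x,0)=0$. Since $\E\|u\|^2\le1$, Assumption 1-A gives
\begin{equation}\label{eq:lip}
\max\big\{\|\nabla f_t(x)-\nabla f_s(y)\|,\ |p(x,t)-p(y,s)|\big\}\le L\big(\|x-y\|+|t-s|\big).
\end{equation}
In particular $|p(x,t)|\le Lt$ and $|f_t(x)-f(x)|\le Lt^2/2$.

\subsubsection{Proof of Lemma \ref{lem:energy} in main paper}
\begin{proof}
Apply \eqref{eq:res} to $f_a$ at $x_a$ with $y=x_b$, and to $f_b$ at $x_b$ with $y=x_a$. The sum is
\[
\sigma\|x_b-x_a\|^2\le\ip{g_b-g_a}{x_b-x_a}+\big[f_b(x_a)-f_a(x_a)\big]+\big[f_a(x_b)-f_b(x_b)\big].
\]
By \eqref{eq:lip}, the first bracket is at most $(b-a)p(x_a,a)+\frac L2(b-a)^2$. The second is at most $-(b-a)p(x_b,b)+\frac L2(b-a)^2$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:path} in main paper}
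\begin{proof}
The bounds $0\le P(t)\le 2Lt$ follow from $|p(x,t)|\le Lt$. If $t_j\to t>0$, every limit point of $w^*_{t_j}$ minimizes $f_t$ on $\K$. By compactness and uniqueness, $t\mapsto w^*_t$ is continuous on $(0,\delta_1]$.

Partition $[s,t]$ so finely that $\|w^*_a-w^*_b\|\le rs$ for adjacent points $a<b$. Let $\C$ be the segment joining $w^*_a$ and $w^*_b$. Both $f_a$ and $f_b$ are $\sigma$-strongly convex on $\C$, and $(w^*_a,0)$ and $(w^*_b,0)$ are nodes. Their energy is $(b-a)(P(b)-P(a))$. By Lemma~\ref{lem:energy},
\[
\sigma\|w^*_b-w^*_a\|^2\le(b-a)\big(P(b)-P(a)\big),
\]
so $P(b)\ge P(a)$. Also, $\nabla f_a(w^*_b)-\nabla f_b(w^*_b)$ is a residual of $f_a$ at $w^*_b$. Hence \eqref{eq:res} and \eqref{eq:lip} give $\|w^*_b-w^*_a\|\le Q(b-a)$. Summing the distances over the partition proves \eqref{eq:path}, with Cauchy--Schwarz for the second inequality.

That inequality yields $\|w^*_t-w^*_s\|\le\sqrt{2Q}\,t$ for all $s<t$. So the limit $w^*$ exists and obeys the same bound. It minimizes $f$ on $\K$ because $f_t\to f$ uniformly.
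\end{proof}

\subsection{Convex Proofs}
\subsubsection{Proof of Lemma \ref{lem:solve} in main paper}
We use the accelerated gradient method in the following form \citep[Section 3.3]{lan}. Suppose $h$ is convex on $\C$ with minimizer $z$ and has an $\ell$-Lipschitz gradient. From $y\in\C$, the method uses $k$ gradients at points of $\C$ and $k$ projections, and returns $y'\in\C$ with $h(y')-h(z)\le2\ell\|y-z\|^2/k^2$. Its steps are defined, and stay in $\C$, for any $h$. If $h$ is $\lambda$-strongly convex on $\C$, then $k=\lceil4\sqrt{\ell/\lambda}\rceil$ steps halve the distance to $z$.

\begin{proof}
Put $\ell=2L$, $\beta=\theta/20$ and $h_0=h$. Let $n\ge1$ be the least integer with $2^n\lambda\ge\ell$. For $i=1,\dots,n$, start at $y_{i-1}$ and make $\lceil\log_2(1/\beta)\rceil$ consecutive halving runs on $h_{i-1}$, with smoothness $3\ell$ and strong convexity $2^{i-1}\lambda$. Call the result $y_i$, and set
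\[
h_i=h_{i-1}+\tfrac12\,2^{i-1}\lambda\|\cdot-y_i\|^2 .
\]
With $T(y)=\Pi_\C(y-\nabla h(y)/\ell)$, return
\[
x=T(y_n),\qquad v=\nabla h(x)-\nabla h(y_n)+\ell(y_n-x).
\]
The optimality condition of the projection shows that $v$ is always a residual at $x$. The costs of the stages decrease geometrically, which gives the stated count.

Now let $h$ be $\lambda$-strongly convex on $\C$. Then $h_i$ is $2^i\lambda$-strongly convex on $\C$ and $3\ell$-smooth. Let $z_i$ be its minimizer on $\C$, and let $R=\|y_0-z_0\|$. The point $z_i$ is the image of $y_i$ under a proximal map that fixes $z_{i-1}$. Firm nonexpansiveness gives
\[
\|z_i-y_i\|^2+\|z_i-z_{i-1}\|^2\le\|y_i-z_{i-1}\|^2\le\beta^2\|y_{i-1}-z_{i-1}\|^2 .
\]
By induction, both distances on the left are at most $\beta^iR$. Hence $\|z_n-y_i\|\le2\beta^iR$ for $1\le i\le n$.

By optimality of $z_n$, the vector $v'=\sum_{i=1}^n2^{i-1}\lambda(y_i-z_n)$ is a residual of $h$ at $z_n$. Its norm is at most $\lambda R\sum_{i\ge1}(2\beta)^i\le4\beta\lambda R$. Since $z_n=\Pi_\C\big(z_n+(v'-\nabla h(z_n))/\ell\big)$, we get $\|T(z_n)-z_n\|\le\|v'\|/\ell$. The map $y\mapsto T(y)-y$ is $3$-Lipschitz, so
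\[
\|v\|\le2\ell\|T(y_n)-y_n\|\le2\|v'\|+6\ell\beta^nR\le8\beta\lambda R+6(2\beta)^n\lambda R\le\theta\lambda R .
\]
The bound on $\|x-z\|$ follows from \eqref{eq:res}.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:fill} in main paper}
\begin{proof}
\emph{Cost of one insertion.} In the trial with parameter $k$, let $R_k$ be the distance from $\bar x$ to the minimizer of $h$ on $\C$. A smaller proximal weight gives a minimizer at least as far from $\bar x$, so $R_k$ is nondecreasing in $k$. Lemma~\ref{lem:solve} gives $\|v\|\le\lambda R_k/4$ and $\frac34R_k\le\|x-\bar x\|\le\frac54R_k$. Since $g-\bar g=v-\lambda(x-\bar x)$,
\begin{equation}\label{eq:trial}
\|g-\bar g\|\le\tfrac32\lambda R_k,\qquad
-\ip{g-\bar g}{x-\bar x}\ge\|x-\bar x\|\big(\lambda\|x-\bar x\|-\|v\|\big)\ge\tfrac38\lambda R_k^2 .
\end{equation}
The loop ends, because $R_k$ is bounded and $\lambda\to0$. Let $k$ and $\lambda$ now be the final values, and put
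\[
\Delta_t=-\ip{g_t-\bar g}{x_t-\bar x}\ge0 .
\]
If $k>1$, the preceding trial had weight $4\lambda$ and failed. Then \eqref{eq:trial} gives $6\lambda R_k\ge6\lambda R_{k/2}>\eta$, and so $\Delta_t\ge k^2\eta^2/(96L)$. All trials together cost $O(k)$ queries. In every case the insertion therefore costs
\begin{equation}\label{eq:one}
O\big(1+\sqrt{L\Delta_t}/\eta\big).
\end{equation}

\emph{Energy balance.} Put $X=x_{s'}-x_s$ and $G=g_{s'}-g_s$. The increments of $x$ over the two halves of $[s,s']$ are $X/2\pm(x_t-\bar x)$, and those of $g$ are $G/2\pm(g_t-\bar g)$. Their inner products add up to $\frac12\ip GX-2\Delta_t$. The two terms of \eqref{eq:energy} that contain $p(x_t,t)$ cancel. Hence
\begin{equation}\label{eq:balance}
\En(s,t)+\En(t,s')=\tfrac12\En(s,s')-2\Delta_t .
\end{equation}
Let $S_j$ be the total energy of the $2^j$ adjacent pairs present after $j$ levels. Let $W_j$ be the sum of $\Delta_t$ over the $2^j$ insertions of level $j$. By \eqref{eq:balance},
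\[
2^{j+1}S_{j+1}=2^jS_j-4\cdot2^jW_j .
\]
We have $S_0=\En(a,b)$, and $S_J\ge0$ by Lemma~\ref{lem:energy}. So $\sum_{j<J}2^jW_j\le\En(a,b)/4$. Applying Cauchy--Schwarz within each level and then across levels,
\[
\sum_t\sqrt{\Delta_t}\le\sum_{j<J}\sqrt{2^jW_j}\le\tfrac12\sqrt{J\,\En(a,b)} .
\]
Summing \eqref{eq:one} over the $2^J-1$ insertions finishes the proof.
\end{proof}

\subsection{Non-Convex Proofs}
\subsubsection{Proof of Lemma \ref{lem:cross} in main paper}
\begin{proof}
Call $t\in[a,b]$ \emph{safe} if $w^*_t\in\C$. For such $t$ we have $\C\subset\B_{2\rho}(w^*_t)\subset\B_{rt}(w^*_t)$, because $t\ge\delta/2$. So $f_t$ is $\sigma$-strongly convex on $\C$, with minimizer $w^*_t$.

\emph{Part 1.} The radius $b$ is safe by hypothesis. The grid spacing is $(b-a)2^{-J}\le\rho/(4Q)$. If a grid point $t$ is safe, the acceptance test and \eqref{eq:res} give $\|x_t-w^*_t\|\le\rho/16$. For the next smaller grid point $t'$, \eqref{eq:path} gives
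\[
\|w^*_{t'}-w\|\le\|w^*_{t'}-w^*_t\|+\|w^*_t-x_t\|+\|x_t-w\|\le\frac\rho4+\frac\rho{16}+\frac\rho2<\rho .
\]
So $t'$ is safe. By induction $a$ is safe, and $\|x_a-w^*_a\|\le\rho/16$.

\emph{Part 2.} By \eqref{eq:path} and the monotonicity of $P$, we have $\|w^*_t-w^*_b\|\le\rho/4$ on $[a,b]$. Hence $\|w^*_t-w\|\le3\rho/8$, and every $t\in[a,b]$ is safe. By Lemma~\ref{lem:solve}, the two end nodes satisfy $\|g_t\|\le\theta\sigma\rho$ and $\|x_t-w^*_t\|\le\theta\rho$. Using \eqref{eq:lip} to replace $p(x_t,t)$ by $p(w^*_t,t)$ in \eqref{eq:energy},
\begin{align*}
\En(a,b)&\le(2\theta\sigma\rho)(2\rho)+(b-a)\big(P(b)-P(a)\big)+2(b-a)L\theta\rho\\
&\le\sigma\rho^2\big(\tfrac18+\tfrac1{16}+\tfrac1{16}\big)=\sigma\rho^2/4 .
\end{align*}
The end nodes cost $O(\sqrt Q\,J)$ queries. By Lemma~\ref{lem:fill}, Fill costs $O(2^J+\sqrt{JL\sigma}\,\rho/\eta)=O(\sqrt Q\,J^{3/2})$ queries. Choose $c_0$ so that the budget covers both.

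Every residual has norm at most $\theta\sigma\rho+J\eta\le\sigma\rho/16$. By \eqref{eq:res}, every node then has $\|x_t-w\|\le\rho/16+3\rho/8<\rho/2$. So the algorithm accepts.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper} in main paper}
\begin{proof}
Write $\rho_m=r\delta_m/4$. We first check that every call of Cross meets the hypotheses of Lemma~\ref{lem:cross}. The intervals of phase $m$ have length at most $r\delta_m/(4\sqrt Q)=\rho_m/\sqrt Q$. The function $f_{\delta_1}$ is $\sigma$-strongly convex on all of $\K$, so the first point satisfies $\|w-w^*_{\delta_1}\|\le D/16\le\rho_1/8$. A rejection changes neither $w$ nor the right endpoint of the next call. After an acceptance, the next right endpoint is $a$, and $\|w-w^*_a\|\le\rho_m/16=\rho_{m+1}/8$. This suffices whether or not a new phase begins.

Next we count the calls in phase $m$. An interval produced by $j$ bisections has length at most $2^{-j}\rho_m/\sqrt Q$. If it is rejected, part 2 of Lemma~\ref{lem:cross} shows that $P$ increases across it by more than $2^j\sigma\rho_m\sqrt Q/16$. Intervals with the same $j$ have disjoint interiors, and the total increase of $P$ over the phase is at most $2L\delta_m=8L\rho_m/r$. So at most $128\cdot2^{-j}\sqrt Q/r$ of them are rejected. The phase thus has at most $256\sqrt Q/r$ rejections, and each creates two further calls. It makes $O(\Lambda)$ calls in all, each limited to $O(\sqrt Q\log^{3/2}(2Q))$ queries.

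After $M$ phases, $\delta_{M+1}=3D\,2^{-M}/r$, and Lemma~\ref{lem:path} gives
\[
\|w-w^*\|\le\big(r/32+\sqrt{2Q}\big)\delta_{M+1}\le5\Lambda D\,2^{-M}\le\eps .
\]
Multiplying the cost of a phase by $M$ proves the theorem.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor} in main paper}
\begin{proof}
Suppose $w\in\K$ and $\|w-w^*_\delta\|\le3\delta/2$, which holds at $\delta=\delta_1=D$. Then $\C=\K\cap\B_{3\delta/2}(w)$ contains $w^*_\delta$ and lies in $\B_{3\delta}(w^*_\delta)$. So $\mathrm{Solve}(f_\delta,\C,w,\sigma,1/6)$ uses $O(\sqrt Q)$ queries and returns a point within $\delta/4$ of $w^*_\delta$. By \eqref{eq:center}, that point is within $3\delta/4$ of $w^*_{\delta/2}$, which restores the hypothesis at $\delta/2$. Summing \eqref{eq:center} gives $\|w^*_\delta-w^*\|\le\delta$. We may therefore stop once $5\delta/2\le\eps$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower} in main paper}
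\begin{proof}
For each integer $m$ with $\max\{1,r\}\le m\le\sqrt Q$, we build a function with local curvature $1/4$ and a $c_2m^2$-Lipschitz gradient, where $c_2\ge1$ is universal. We show that it needs more than $\frac{m^2}{4r}\ln(D/\eps)$ queries. Taking $m=\lfloor\sqrt{Q/(4c_2)}\rfloor$ and multiplying the function by $4\sigma$ then proves the theorem. Put $\gamma=r/m$. Then $\gamma\le\min\{1,r\}$ and $\eps\le D\gamma/400$.

\medskip\noindent\emph{Step 1: one quadratic block.} Define the symmetric tridiagonal matrix $H$ of order $3m$ by
\[
\zeta^\top H\zeta=\|\zeta\|^2+12m^2\sum_{j<3m}(\zeta_{j+1}-\zeta_j)^2 .
\]
Its eigenvalues are $1+48m^2\sin^2(\pi j/(6m))$ for $0\le j<3m$. So $I\preceq H\preceq49m^2I$, constant vectors have eigenvalue $1$, and all other eigenvalues exceed $6$. Let $v_-$ and $v_+$ be the unit vectors proportional to the indicators of the first $m$ and the last $m$ coordinates. Each has component $1/\sqrt3$ along the constant unit vector. Therefore
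\begin{equation}\label{eq:block}
v_+^\top H^{-1}v_-\ge\tfrac13-\tfrac16\cdot\tfrac23=\tfrac29,\qquad 0<v_-^\top H^{-1}v_-\le1 .
\end{equation}

\medskip\noindent\emph{Step 2: the function.} Fix three $C^\infty$ functions on $\R$, independent of all parameters:
\begin{itemize}
\item $\chi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$;
\item $\psi$ is odd, satisfies $|\psi|\le1$, and equals $1$ on $[1/9,\infty)$;
\item $\omega$ is odd and compactly supported, satisfies $|\omega(a)|\le|a|$, and has $\omega(a)=a$ on $[-2,2]$.
\end{itemize}
For $i\ge1$ put
\[
A_i=\tfrac14D\sqrt\gamma\,e^{-2\gamma(i-1)},\qquad s_i=\frac{A_i}{27r},\qquad
\chi_i(s)=\chi\Big(\frac1\gamma\ln\frac{s_i}s\Big),\quad\chi_i(0)=1 .
\]
The switch $\chi_i$ is nonincreasing. It equals $1$ for $s\le s_ie^{-\gamma}$ and $0$ for $s\ge s_i$, and the transition intervals of different switches are disjoint. We have $A_1\ge5\eps$. Let $n$ be the largest index with $A_n\ge5\eps$. Then
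\begin{equation}\label{eq:n}
n>\frac1{2\gamma}\ln\frac{D\sqrt\gamma}{20\eps}\ge\frac m{4r}\ln\frac D\eps .
\end{equation}
Let $N=3mn$. Write $x=(z_1,\dots,z_n)\in\R^N$ with $z_i\in\R^{3m}$, and put $\alpha_i=\ip{v_-}{z_i}$ and $\beta_i=\ip{v_+}{z_i}$. Define
\begin{align*}
G_i(x,s)&=A_i^2\,\chi_i(s)\,\psi(\beta_{i-1}/A_{i-1})\,\omega(\alpha_i/A_i),\\
\Phi(x,s)&=\frac\Gamma2s^2+\sum_{i=1}^n\Big[\frac12z_i^\top Hz_i-G_i(x,s)\Big],
\end{align*}
where the factor $\psi$ is replaced by $1$ when $i=1$. The function is $f(x,y)=\Phi(x,\|y\|)$ on $\R^N\times\R^{d-N}$. It is $C^\infty$, because the switches are constant near $y=0$.

To choose $\Gamma$, let $G(x,y)=\sum_iG_i(x,\|y\|)$. The terms depend on $x$ through disjoint pairs $(\beta_{i-1},\alpha_i)$ of orthonormal coordinates, and $A_i\le A_{i-1}$. At any $y$, at most one function $\chi_i(\|y\|)$ has nonzero derivatives. Its first and second derivatives have norms $O(1/(\gamma s_i))$ and $O(1/(\gamma s_i)^2)$, and $A_i/(\gamma s_i)=27m$. So there is a universal $c_1\ge1$ such that, in operator norm,
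\[
\|\nabla^2_{xx}G\|\le c_1,\qquad\|\nabla^2_{xy}G\|\le c_1m,\qquad\|\nabla^2_{yy}G\|\le c_1^2m^2 .
\]
Take $\Gamma=16c_1^2m^2$. Then $\|\nabla^2f\|\le c_2m^2$ everywhere, with $c_2$ universal. Moreover,
\begin{equation}\label{eq:hess}
\nabla^2f\succeq\tfrac12I\quad\text{wherever}\quad\nabla^2_{xx}G=0 .
\end{equation}
Indeed, on a direction whose two parts have norms $a$ and $b$, the Hessian form is then at least $a^2-\frac12\sqrt\Gamma\,ab+\frac12\Gamma b^2\ge\frac12(a^2+b^2)$.

\medskip\noindent\emph{Step 3: minimizers of $\Phi$.} Fix $s\ge0$. The $i$-th bracket of $\Phi$ is at least
\[
\tfrac12z_i^\top Hz_i-A_i\chi_i(s)|\alpha_i|\ \ge\ -\tfrac12A_i^2\chi_i(s)^2\,v_-^\top H^{-1}v_- ,
\]
and equality in the last step forces $z_i=\pm A_i\chi_i(s)H^{-1}v_-$. Let $x(s)$ be the point with all signs positive. If $i\ge2$ and $\chi_i(s)>0$, then $\chi_{i-1}(s)=1$, so by \eqref{eq:block} the factor $\psi$ of $G_i$ equals $1$ at $x(s)$. Also $0\le\alpha_i\le A_i$ there. Hence $x(s)$ attains all these lower bounds at once, and every minimizer must do the same.

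If the first $i-1$ blocks agree with $x(s)$ and $\chi_i(s)>0$, a negative sign makes the $i$-th bracket positive. By induction, $x(s)$ is the unique minimizer of $\Phi(\cdot,s)$. The minimum value is strictly increasing in $s$. Consequently, for each $t\ge0$, the function
\[
\Phi^t(x,y)=\Phi\big(x,\sqrt{\|y\|^2+t^2}\big)
\]
has the unique minimizer $(x(t),0)$, which is continuous in $t$. This point lies in $\K$, since $1-e^{-4\gamma}\ge\gamma/2$ gives $\|x(t)\|^2\le\sum_iA_i^2\le D^2/8$. In particular, $f=\Phi^0$ has the unique minimizer $(x(0),0)$, and at this point
\begin{equation}\label{eq:last}
\beta_n\ge\tfrac29A_n>\eps .
\end{equation}

\medskip\noindent\emph{Step 4: a convex region.} Put $\xi=\gamma s_n$ and
\[
\Omega_t=\{(x,y):\ \|x-x(t)\|<rt+\xi,\ \ \|y\|>t-\xi\}.
\]
Take $(x,y)\in\Omega_t$ and an index $i$ with $\chi_i(\|y\|)\ne0$. Then $t<s_i+\xi\le(1+\gamma)s_i$, so $rt+\xi\le3rs_i=A_i/9$. It follows that $|\alpha_i|<2A_i$. If $i\ge2$, we also have $t\le s_{i-1}e^{-\gamma}$, so $\chi_{i-1}(t)=1$ and
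\[
\beta_{i-1}>\tfrac29A_{i-1}-\tfrac19A_i\ge\tfrac19A_{i-1}.
\]
Thus $G_i(\cdot,\|y\|)$ is linear near $x$. For the other indices it vanishes identically. By \eqref{eq:hess}, $\nabla^2f\succeq\frac12I$ on $\Omega_t$.

\medskip\noindent\emph{Step 5: Assumption 1-B holds for large $d$.} None of $\Phi$, $N$ and $\xi$ depends on $d$. Split $u=(u',u'')\in\R^N\times\R^{d-N}$. Then
\[
\E\|u'\|^2=\frac N{d+2},\qquad\E\ip{y}{u''}^2=\frac{\|y\|^2}{d+2},\qquad\E\big(1-\|u''\|^2\big)=\frac{N+2}{d+2}.
\]
Therefore, as $d\to\infty$,
\begin{equation}\label{eq:conc}
\big(x+tu',\ \|y+tu''\|\big)-\big(x,\ \sqrt{\|y\|^2+t^2}\big)\to0\quad\text{in probability},
\end{equation}
uniformly over $t\in[0,\delta_1]$ and over $(x,y)$ of bounded norm. Since $\Phi$ is uniformly continuous on compact sets, $f_t-\Phi^t\to0$ uniformly on $\K\times[0,\delta_1]$.

Consider the gap $\Phi^t(x,y)-\Phi^t(x(t),0)$ for $t\in[0,\delta_1]$ and for points of $\K$ at distance at least $\xi/4$ from $(x(t),0)$. It is a positive continuous function of $(x,\|y\|,t)$ on a compact set that does not depend on $d$. So it has a positive lower bound independent of $d$. For large $d$ and all $t\le\delta_1$, every minimizer of $f_t$ on $\K$ is thus within $\xi/4$ of $(x(t),0)$.

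If $w$ is within $rt+\xi/2$ of $(x(t),0)$, then \eqref{eq:conc} shows that $w+tu\in\Omega_t$ with probability tending to $1$, uniformly in $w$ and $t$. Step 4 and the bound $\|\nabla^2f\|\le c_2m^2$ give
\[
\nabla^2f_t(w)=\E\nabla^2f(w+tu)\succeq\tfrac14I
\]
for large $d$. This ball contains every minimizer, so the minimizer $w^*_t$ is unique. It also contains $\B_{rt}(w^*_t)$. This proves Assumption 1-B with curvature $1/4$.

\medskip\noindent\emph{Step 6: a chain that survives smoothing.} Divide the coordinates of $x$ into consecutive groups, numbered from left to right:
\begin{itemize}
\item the first third of $z_1$ is a group, and so is the last third of $z_n$;
\item each coordinate in the middle third of a block is a group by itself;
\item for $i\ge2$, the last third of $z_{i-1}$ and the first third of $z_i$ together form a group.
\end{itemize}
There are $nm+n+1$ groups. The quadratic part of $f$ couples only equal or adjacent groups, and smoothing changes it by a constant. Each $G_i$ depends on $x$ through a single group. For $i\ge2$ it is even in the coordinates of that group, being a product of two odd factors. Smoothing preserves both properties, because the ball is invariant under changes of sign. The gradient of an even function vanishes at zero, and $G_1$ involves only group $1$. So for all $t\ge0$, all $y$ and all $k\ge1$,
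\begin{equation}\label{eq:chain}
x=0\text{ on groups }k,k+1,\dots\quad\Longrightarrow\quad\nabla_xf_t(x,y)=0\text{ on groups }k+1,k+2,\dots
\end{equation}
In addition, $f_t$ depends on $y$ only through $\|y\|$. So $\nabla_yf_t$ is a multiple of $y$, with a coefficient determined by $(x,\|y\|,t)$.

\medskip\noindent\emph{Step 7: the resisting oracle.} For a $d\times N$ matrix $U$ with orthonormal columns, let
\[
f^U(w)=\Phi\big(U^\top w,\ \|w-UU^\top w\|\big).
\]
This is a rotated copy of $f$. Since $\K$ is a ball about the origin, it satisfies the same assumptions. Take $d\ge N+nm+1$, and consider an algorithm that makes at most $nm$ queries.

When the $k$-th query $(q_k,t_k)$ arrives, choose the columns of group $k$ to be orthonormal, and orthogonal to the earlier columns and to $q_1,\dots,q_k$. All later columns will also be orthogonal to $q_k$. Then $x=U^\top q_k$ vanishes on groups $k,k+1,\dots$, and both $x$ and $q_k-Ux$ are determined by the earlier columns. By \eqref{eq:chain} and the remark after it, the value and gradient of $f^U_{t_k}$ at $q_k$ are determined by the columns of groups $1,\dots,k$. Answer the query with them.

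When the algorithm stops, choose the remaining orthonormal columns orthogonal to the earlier columns, to all queries and to the output. Every answer is correct for the resulting function $f^U$. The columns of the last group are among the remaining ones, so the output has no component in their span. By \eqref{eq:last}, the optimum $Ux(0)$ has a component of norm greater than $\eps$ in that span. The output therefore misses it by more than $\eps$. Finally, \eqref{eq:n} gives $nm>\frac{m^2}{4r}\ln(D/\eps)$, as required.
\end{proof}

\end{document}
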